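\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}[1]{\operatorname{I}\{#1\}}
\newcommand{\vp}{\varepsilon}

\begin{document}

\title{Exact converses to a reverse AM--GM inequality\\
for products of adapted random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pinelis found the exact bounds on the two tails of a positive random variable in terms of the ratio of its arithmetic and geometric means. We extend this result from one variable to products of adapted variables, and from half-lines to arbitrary Borel sets. Let $Z_n$ be the product of the first $n$ variables, each divided by its conditional geometric mean, and let $M_n$ be the product of the ratios of their conditional arithmetic and geometric means. The exact upper bound on the probability that $(\ln Z_n,\ln M_n)$ ever visits a given Borel set is shown to be the value of a linear program over measures, with an explicit two-parameter family of constraints. The program is solved for both tails, in terms of a scalar differential equation, for smooth one-sided boundaries that satisfy a convexity or a steepness condition. Consequences include maximal and two-sided forms of Pinelis's inequalities and an exact improvement of Ville's inequality.
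\end{abstract}

\section{Introduction}\label{intro}

For a positive random variable (r.v.)\ $X$ with finite $\E X$ and $\E\ln X$, write $A_X:=\E X$ and $G_X:=\exp\E\ln X$. These are the arithmetic and geometric means (AM and GM) of $X$. One has $A_X\ge G_X$, with equality only for a degenerate $X$. A converse to a reverse AM--GM inequality, in the terminology of \cite{pin}, says how close $X$ must be to a constant when $A_X/G_X$ is close to $1$.

Let $\mu>1$ and $v\in(0,1)\cup(\mu,\infty)$. Besides $v$, the function
\begin{equation}\label{eq:F}
F_{\mu,v}(z):=(v-\mu)\ln z+(\mu-z)\ln v
\end{equation}
has exactly one positive zero $z_{\mu,v}$, which lies in $(0,1)$ if $v>\mu$ and in $(\mu,\infty)$ if $v<1$. Put
\[
p_{\mu,v}:=\frac{\mu-z_{\mu,v}}{v-z_{\mu,v}}\in(0,1).
\]
Pinelis \cite[Theorem~2.1]{pin} proved that $A_X/G_X\le\mu$ implies
\begin{equation}\label{eq:pin}
\P(X/G_X\ge v)\le p_{\mu,v}\quad\text{if }v>\mu,
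\qquad
\P(X/G_X\le v)\le p_{\mu,v}\quad\text{if }v<1.
\end{equation}
Equality holds for the r.v.\ with
\begin{equation}\label{eq:two}
\P(X=v)=p_{\mu,v}=1-\P(X=z_{\mu,v}),
\end{equation}
which has $G_X=1$ and $A_X=\mu$.

In the applications given in \cite{pin}, $X$ is a product of independent factors, and the possibility of martingale extensions is noted there. When the factors are observed one after another, the ratio $\mu$ accumulates over time and may be random. It is then natural to let the threshold depend on the ratio accumulated so far, and to bound the probability that the threshold is ever reached. The inequalities \eqref{eq:pin} concern one threshold and one value of the ratio, and so do not determine the exact bound in this problem.

Several related problems have been solved. Marshall \cite{marshall} gave a maximal form of Cantelli's inequality, and his argument also gives the maximal form of \eqref{eq:pin} for a constant threshold. Dubins and Savage \cite{ds} proved the exact bound $1/(1+\alpha\beta)$, for $\alpha,\beta>0$, on the probability that a martingale started at $0$ ever reaches $\alpha+\beta V_n$, where $V_n$ is the sum of the conditional variances. Ville's inequality \cite{ville} for nonnegative supermartingales yields exponential bounds for crossing lines \cite{howard} and, by the method of mixtures \cite{robbins}, curves. Koolen, P\'erez-Ortiz and Lardy \cite{kpl} found its exact form for monotone deterministic floors and thresholds. Gushchin \cite{gushchin} described the possible joint laws of the terminal values of a nonnegative submartingale of class (D), started at $0$, and its compensator. In general, an exact martingale bound is given by a fixed point of a nonlinear operator built from concave envelopes \cite{bn}, and this fixed point has to be found anew for each event.

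We show that in the AM--GM problem one explicit two-parameter family of test functions determines the exact bound for every Borel target set (Theorem~\ref{th:1}). We then compute the bound for one-sided boundaries under a convexity or a steepness condition (Theorem~\ref{th:2}). For one factor and a constant boundary, the result is \eqref{eq:pin}.

\section{Main results and discussion}\label{results}

Let $X_1,X_2,\dots$ be positive r.v.'s adapted to a filtration $(\F_n)_{n\ge0}$, with $\E(X_n+|\ln X_n|\mid\F_{n-1})<\infty$ almost surely. Put
\[
A_n:=\E(X_n\mid\F_{n-1}),\qquad G_n:=\exp\E(\ln X_n\mid\F_{n-1}),
\]
and let $\mu_n$ be finite $\F_{n-1}$-measurable r.v.'s with $A_n/G_n\le\mu_n$. We call these data a \emph{system}. The system is \emph{tight} if $A_n/G_n=\mu_n$ for all $n$. A finite sequence is continued by $X_n=\mu_n=1$. For $n\ge0$, let
\[
Z_n:=\prod_{k=1}^n\frac{X_k}{G_k},\qquad M_n:=\prod_{k=1}^n\mu_k,\qquad
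S_n:=\ln Z_n,\qquad K_n:=\ln M_n.
\]
The sequence $(S_n,K_n)$ starts at $o:=(0,0)$ and moves in the half-plane $H:=\R\times[0,\infty)$, whose points will be written as $(s,t)$. For a Borel set $B\subseteq H$, the exact bound in question is
\begin{equation}\label{eq:Pi}
\Pi(B):=\sup\P\big(\exists n\ge0\colon(S_n,K_n)\in B\big),
\end{equation}
the supremum being taken over all systems.

Let $\psi(x):=e^x-1-x$. For $c\in\R$ and $u\ge0$, define the \emph{test function}
\begin{equation}\label{eq:f}
f_{c,u}(s,t):=\big(e^{s-c+u-t}-1-(s-c)\big)\ii{t\le u},
\end{equation}
where $\ii\cdot$ is the indicator. Note that $f_{c,u}(s,t)\ge\psi(s-c)\ge0$ for $t\le u$. A Borel measure $\nu$ on $H$ will be called \emph{admissible} if
\begin{equation}\label{eq:adm}
\int f_{c,u}\,d\nu\le f_{c,u}(o)=e^{u-c}-1+c\quad\text{for all }c\in\R,\ u\ge0.
\end{equation}
Since $f_{u,u}/f_{u,u}(o)\to1$ pointwise as $u\to\infty$, Fatou's lemma shows that then $\nu(H)\le1$.

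\begin{theorem}\label{th:1}\leavevmode
\begin{enumerate}[(I)]
\item For any system and any stopping time $\tau$, the measure
$\nu_\tau:=\P\big(\tau<\infty,\ (S_\tau,K_\tau)\in\cdot\,\big)$ is admissible.
\item Conversely, let $0=t_0<t_1<\dots<t_N$, and let $\nu$ be an admissible measure with $\nu(H)<1$, supported on a finite subset of $\R\times\{t_1,\dots,t_N\}$. Then $\nu=\nu_\tau$ for some stopping time $\tau$ and some tight system of finitely-valued r.v.'s $X_1,\dots,X_N$ with $K_j=t_j$ for $j=1,\dots,N$.
\item For every Borel set $B\subseteq H$,
\begin{equation}\label{eq:primal}
\Pi(B)=\sup\{\nu(B)\colon\nu\text{ is admissible}\}.
\end{equation}
The supremum in \eqref{eq:Pi} does not change if it is restricted to tight systems of finitely many finitely-valued r.v.'s with nonrandom $\mu_n$'s.
\item If $B$ is a closed subset of $\R\times[0,T]$ for some $T<\infty$, then
\[
\Pi(B)=\inf\{f(o)\colon f\ge1\text{ on }B\},
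\]
where $f$ ranges over the finite linear combinations of test functions with nonnegative coefficients.
\end{enumerate}
\end{theorem}

\begin{remark}
On the line $t=u$, the function $f_{c,u}$ is, up to a factor and the substitution $x=e^s$, the majorant used in \cite{pin}. Averaging such functions is an instance of the method of mixtures \cite{robbins}. The main point of Theorem~\ref{th:1} is the converse: no other supermartingales are needed. Parts (I) and (II) are similar in kind to Gushchin's theorem \cite{gushchin}. Here, however, the conditional means of the increments of both $S_n$ and $e^{S_n}$ have to be matched.
\end{remark}

\begin{remark}\label{rem:wedge}
If $0\le s\le t$, then $f_{c,u}(s,t)\le f_{c,u}(o)$ for all $c,u$, so the Dirac measure $\delta_{(s,t)}$ is admissible. Hence $\Pi(B)=1$ whenever $B$ meets the wedge $\{0\le s\le t\}$. This corresponds to the range $1\le v\le\mu$ left out of \eqref{eq:pin}.
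\end{remark}

Consider now boundaries lying on one side of this wedge. Let $0\le T_0<T<\infty$ and $g\in C^1[T_0,T]$. Assume that
\begin{equation}\label{eq:side}
\text{either $g(t)>t$ for all $t\in[T_0,T]$, or $g(t)<0$ for all $t\in[T_0,T]$.}
\end{equation}
Put $\vp:=1$ in the first case (the right tail) and $\vp:=-1$ in the second (the left tail), and let
\[
B_g:=\{(s,t)\colon T_0\le t\le T,\ \vp s\ge\vp g(t)\}.
\]
Write $p(h,x):=p_{e^h,e^x}$ for $h>0$ and $x\notin[0,h]$, and $p(0,x):=0$. For $\theta\in[T_0,T]$, let $p_\theta:=p(\theta,g(\theta))$, and let $c=c_\theta$ be the solution on $[\theta,T]$ of
\begin{equation}\label{eq:ode}
c'=-\frac{g-c}{\psi(g-c)},\qquad c(\theta)=-\frac{p_\theta\,g(\theta)}{1-p_\theta}.
\end{equation}
The solution exists and is unique. Indeed, $\vp c$ starts at a nonpositive value and decreases, so that
\begin{equation}\label{eq:x}
x_\theta:=g-c_\theta\quad\text{satisfies}\quad\vp x_\theta\ge|g|\ge\min|g|>0,
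\end{equation}
while $x/\psi(x)$ is bounded and Lipschitz outside any neighborhood of $0$. Finally, put
\begin{equation}\label{eq:Pg}
P_g(\theta):=1-(1-p_\theta)\exp\Big(-\int_\theta^T\frac{dt}{\psi(x_\theta(t))}\Big).
\end{equation}

\begin{theorem}\label{th:2}
Let $g\in C^1[T_0,T]$ satisfy \eqref{eq:side}.
\begin{enumerate}[(I)]
\item For each $\theta\in[T_0,T]$ one has $\Pi(B_g)\ge P_g(\theta)$. This remains true if \eqref{eq:Pi} is restricted to tight systems of finitely many independent r.v.'s, each taking at most two values, with their natural filtration.
\item If $|g|$ is convex, then
\[
\Pi(B_g)=\max_{T_0\le\theta\le T}P_g(\theta).
\]
\item If $g'\cdot(1-e^{-g})\ge1$ on $[T_0,T]$, with no convexity assumed, then $\Pi(B_g)=P_g(T_0)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The nearly extremal products in Theorem~\ref{th:2} have two phases. The first factor is of the form \eqref{eq:two}, with ratio $e^\theta$. It is followed by many factors with ratios close to $1$, each of which has a small chance of carrying the product exactly to the boundary. The second phase is the familiar bold play; cf.\ the ``floor-hugging'' martingale of \cite{kpl}. Both phases can be present: if $|g|$ is convex, $g'(T_0)=0$ and $g'(T)(1-e^{-g(T)})\ge1$, the proof produces a maximizer $\theta\in(T_0,T)$.
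\end{remark}

\begin{remark}
The bounds in parts (II) and (III) of Theorem~\ref{th:2} are thus exact for independent factors too, provided that the number of factors and their individual ratios are free. We do not solve the problem in which the factors are independent and each ratio is prescribed.
\end{remark}

\begin{remark}\label{rem:inf}
If $B_k\uparrow B$, then $\Pi(B_k)\uparrow\Pi(B)$, by an interchange of suprema. Also, \eqref{eq:Pg} increases with $T$. So Theorem~\ref{th:2} holds for $g\in C^1[T_0,\infty)$ and $T=\infty$ as well, with the supremum over $\theta\in[T_0,\infty)$ in place of the maximum.
\end{remark}

\section{Applications: Maximal and two-sided bounds, and an improvement of Ville's inequality}\label{appl}

\subsection{Maximal and two-sided forms of Pinelis's inequalities}

The bound $p_{\mu,v}$ in \eqref{eq:pin} holds for a larger event, in which the threshold is easier to reach while the accumulated ratio is below $\mu$.

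\begin{proposition}\label{prop:max}
Let $\mu>1$, $v\in(0,1)\cup(\mu,\infty)$ and $\beta_*:=v/(v-z_{\mu,v})$, so that $\beta_*>1$ if $v>\mu$ and $\beta_*<0$ if $v<1$. For every system,
\begin{align*}
\P\big(\exists n\colon M_n\le\mu,\ Z_n\ge v(M_n/\mu)^{\beta_*}\big)&\le p_{\mu,v}\quad\text{if }v>\mu,\\
\P\big(\exists n\colon M_n\le\mu,\ Z_n\le v(M_n/\mu)^{\beta_*}\big)&\le p_{\mu,v}\quad\text{if }v<1.
\end{align*}
For any numbers $\mu_1,\dots,\mu_N>1$ with product $\mu$, equality is attained by a tight system with these ratios. The exponent $\beta_*$ cannot be replaced by $\kappa\beta_*$ with any $\kappa>1$.
\end{proposition}

The two tails can also be bounded together. The following is the AM--GM counterpart of Selberg's inequality \cite{selberg}. It needs only one test function, and its proof is the classical one for moment problems.

\begin{proposition}\label{prop:two}
Let $0<w<1<\mu<v$ and $\ell:=(v-w)/\ln(v/w)$. The supremum of $\P\big(\exists n\colon M_n\le\mu,\ Z_n\notin(w,v)\big)$ over all systems is attained with one factor, and it equals
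\[
\begin{cases}
p_{\mu,v}&\text{if }\ell\le z_{\mu,v},\\[2pt]
\min\Big(1,\dfrac{\mu/\ell-1+\ln\ell}{\psi(\ln(v/\ell))}\Big)&\text{if }z_{\mu,v}<\ell<z_{\mu,w},\\[6pt]
p_{\mu,w}&\text{if }\ell\ge z_{\mu,w}.
\end{cases}
\]
\end{proposition}

\subsection{Bounds with no restriction on the accumulated ratio}

The sequence $Z_n/M_n$ is a positive supermartingale. So, for $\alpha>0$ and $\beta\ge1$, Ville's inequality bounds the probability that $Z_n$ ever reaches $e^\alpha M_n^\beta$ by $e^{-\alpha}$. The exact bound is an AM--GM counterpart of the Dubins--Savage bound.

\begin{proposition}\label{prop:line}
For $\alpha>0$ and $\beta\ge1$, the supremum of $\P(\exists n\colon Z_n\ge e^\alpha M_n^\beta)$ over all systems equals
\begin{equation}\label{eq:Q}
Q(\alpha,\beta):=1-\exp\Big(-\int_\alpha^\infty\frac{dx}{x+\beta\psi(x)}\Big)
\le\frac1{e^\alpha+(\beta-1)\psi(\alpha)}.
\end{equation}
For $\beta<1$ the supremum equals $1$.
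\end{proposition}

Here $Q(\alpha,1)=e^{-\alpha}$, whereas $Q(\alpha,\beta)\sim e^{-\alpha}/\beta$ as $\alpha\to\infty$. For an illustration, let $X_1\cdots X_n$ be a likelihood ratio, with $A_k=1$ and $\mu_k=1/G_k$. Then $K_n$ is the accumulated conditional Kullback--Leibler divergence, and
\[
\P\big(\exists n\colon X_1\cdots X_n\ge e^{\alpha+\gamma K_n}\big)\le Q(\alpha,1+\gamma)\quad\text{for }\alpha>0,\ \gamma\ge0.
\]

For the left tail, a boundary that is linear in $K_n$ is not enough.

\begin{proposition}\label{prop:left}
Let $g\in C^1[0,\infty)$ be negative, with $|g|$ convex and nondecreasing. Then $\Pi(\{s\le g(t)\})<1$ if and only if $\int_0^\infty dt/|g(t)|<\infty$.
\end{proposition}

\section{Proofs}\label{proofs}

For a nonzero finitely supported measure $\rho$ on $\R$, let $|\rho|$ be its total mass, and put
\[
m(\rho):=\frac1{|\rho|}\int s\,\rho(ds),\qquad
J(\rho):=\ln\Big(\frac1{|\rho|}\int e^s\rho(ds)\Big)-m(\rho).
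\]
Thus $e^{J(\rho)}$ is the AM/GM ratio of $e^s$ under $\rho/|\rho|$. The converse part of Theorem~\ref{th:1} rests on a splitting lemma.

\begin{lemma}\label{lem:split}
If $J(\rho)\ge h>0$, then $\rho$ is a finite sum of nonzero measures $\rho^{(i)}$ with $J(\rho^{(i)})=h$ and with pairwise distinct means $m(\rho^{(i)})$.
\end{lemma}

\begin{proof}
We may assume that $|\rho|=1$ and $J(\rho)>h$. For each atom $s$ of $\rho$ we have $J(\delta_s)=0$. By continuity, there is $\eta_s\in(0,1)$ such that $\rho_s:=(1-\eta_s)\rho+\eta_s\delta_s$ has $J(\rho_s)=h$. Now
\[
\sum_s\frac{\rho\{s\}}{\eta_s}\,\rho_s=\Big(\sum_s\frac{\rho\{s\}}{\eta_s}\Big)\rho,
\]
so $\rho$ is a sum of positive multiples of the $\rho_s$'s. Pieces with the same mean can be merged without changing $m$ or $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
(I) Let $W_n:=f_{c,u}(S_n,K_n)\ge0$. The r.v.\ $K_n$ is $\F_{n-1}$-measurable, $K_n\ge K_{n-1}$, and
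\[
\E(S_n\mid\F_{n-1})=S_{n-1},\qquad\E(e^{S_n-K_n}\mid\F_{n-1})\le e^{S_{n-1}-K_{n-1}}.
\]
Hence $\E(W_n\mid\F_{n-1})\le W_{n-1}\ii{K_n\le u}\le W_{n-1}$. Optional stopping for nonnegative supermartingales gives $\E W_\tau\ii{\tau<\infty}\le W_0=f_{c,u}(o)$.

\smallskip
(II) We construct the laws of the unstopped paths backward in time. Let $\nu_j:=\nu(\cdot\times\{t_j\})$ and $h_j:=t_j-t_{j-1}$ for $j=1,\dots,N$. For $j=0,\dots,N$, put
\[
q_j:=1-\sum_{i=1}^j|\nu_i|>0,\qquad
m_j:=-\sum_{i=1}^j\int s\,\nu_i(ds),\qquad
r_j:=1-\sum_{i=1}^j\int e^{s-t_i}\nu_i(ds).
\]
For $u=t_j$, condition \eqref{eq:adm} reads $e^{t_j-c}r_j-(1-c)q_j-m_j\ge0$. The choice $c=m_j/q_j$ gives
\begin{equation}\label{eq:key}
e^{t_j}r_j\ge q_je^{m_j/q_j},\qquad j=0,\dots,N.
\end{equation}
Call the triple $\int(1,s,e^s)\,\rho(ds)$ the type of a measure $\rho$. We define finitely supported measures $\sigma_N,\dots,\sigma_0$ such that $\sigma_j$ is of type $(q_j,m_j,e^{t_j}r_j)$.

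Let $\sigma_N$ put mass $q_N/2$ at each of the points $m_N/q_N\pm\zeta$, where $q_Ne^{m_N/q_N}\cosh\zeta=e^{t_N}r_N$. Such a $\zeta\ge0$ exists by \eqref{eq:key}.

Suppose that $\sigma_j$ has been defined, with $j\ge1$. The measure $\rho_j:=\sigma_j+\nu_j$ is of type $(q_{j-1},m_{j-1},e^{t_j}r_{j-1})$. So $J(\rho_j)\ge h_j$, by \eqref{eq:key} with $j-1$ in place of $j$. Use Lemma~\ref{lem:split} to write $\rho_j=\sum_i\rho_j^{(i)}$ with $J(\rho_j^{(i)})=h_j$, and put
\[
\sigma_{j-1}:=\sum_i|\rho_j^{(i)}|\,\delta_{m(\rho_j^{(i)})}.
\]
Collapsing a piece to its mean preserves the integrals of $1$ and $s$, and multiplies the integral of $e^s$ by $e^{-h_j}$. Hence $\sigma_{j-1}$ is of the required type. For the atom $x=m(\rho_j^{(i)})$ of $\sigma_{j-1}$, let $Q_j(x,\cdot):=\rho_j^{(i)}/|\rho_j^{(i)}|$. Then
\begin{equation}\label{eq:kernel}
m(Q_j(x,\cdot))=x,\qquad J(Q_j(x,\cdot))=h_j,\qquad\int Q_j(x,\cdot)\,\sigma_{j-1}(dx)=\rho_j.
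\end{equation}
The last measure, $\sigma_0$, is of type $(1,0,1)$. So $\int\psi\,d\sigma_0=0$, that is, $\sigma_0=\delta_0$.

Now go forward from $S_0=0$. If the process has not been stopped before step $j$, draw $S_j$ from $Q_j(S_{j-1},\cdot)$, and then set $\tau=j$ with probability $\nu_j\{S_j\}/\rho_j\{S_j\}$. If it has been stopped, let $S_j-S_{j-1}=\pm\operatorname{arcosh}e^{h_j}$ with equal probabilities. Put $\tau=\infty$ if no stop occurs by step $N$. Let $\F_j$ record the first $j$ steps, including the decisions to stop, and let $X_j:=e^{S_j-S_{j-1}}$. By \eqref{eq:kernel}, $G_j=1$ and $A_j=e^{h_j}$. By induction, the law of $S_j$ is $\nu_j$ on $\{\tau=j\}$ and $\sigma_j$ on $\{\tau>j\}$. Thus $\nu_\tau=\nu$.

\smallskip
(III) The inequality $\le$ in \eqref{eq:primal} follows from (I), with $\tau$ the first entrance time of $B$. If $o\in B$, both sides equal $1$. So let $o\notin B$, and let $\nu$ be admissible with $\nu(B)>0$. Condition \eqref{eq:adm} with $c=u=0$ shows that $\nu(B\cap\{t=0\})=0$. By inner regularity, there is a compact set $C\subseteq B\cap\{t>0\}$ with $\nu(C)$ positive and arbitrarily close to $\nu(B)$. Let $t_*>0$ be the minimum of $t$ on $C$.

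Take independent points $\omega_1,\omega_2,\dots$ with law $\nu|_C/\nu(C)$, and let $\nu^{(k)}:=\nu(C)k^{-1}\sum_{i\le k}\delta_{\omega_i}$. For each of the three functions $\phi=1,\,s,\,e^{s-t}$, almost surely
\begin{equation}\label{eq:GC}
\sup_{u\ge0}\Big|\int\phi\,\ii{t\le u}\,d\big(\nu^{(k)}-\nu|_C\big)\Big|\to0\quad\text{as }k\to\infty.
\end{equation}
This is the Glivenko--Cantelli theorem with a bounded weight; its usual proof applies to the positive and negative parts of $\phi$. Fix a realization for which \eqref{eq:GC} holds. For $u>0$ and $w:=u-c$,
\[
\frac{f_{c,u}(s,t)}{f_{c,u}(o)}=\Big(1+\frac{e^w(e^{s-t}-1)-s}{\psi(w)+u}\Big)\ii{t\le u}.
\]
The coefficients of $1$, $s$ and $e^{s-t}$ here are bounded uniformly in $w\in\R$ and $u\ge t_*$. For $u<t_*$, the function $f_{c,u}$ vanishes on $C$. Therefore, for each $\eta\in(0,1)$, the measure $(1-\eta)\nu^{(k)}$ is admissible for all large $k$. Its mass is less than $1$ and its support is a finite subset of $C$. By (II), some system of the restricted kind visits $B$ with probability at least $(1-\eta)\nu(C)$. This proves (III).

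\smallskip
(IV) If $f$ is as in (IV) and $\nu$ is admissible, then $\nu(B)\le\int f\,d\nu\le f(o)$. So $\Pi(B)$ does not exceed the infimum.

For the opposite inequality, first let $B$ be compact and nonempty, and take any $\gamma>\Pi(B)$. For $u>0$, the function
\[
k_{c,u}:=f_{c,u}\ii{t<u}/f_{c,u}(o)
\]
is bounded and lower semicontinuous on $B$. Let $\mathcal K$ be the convex hull of these functions, and let $\mathcal P$ be the weakly compact convex set of probability measures on $B$.

Take any $\pi\in\mathcal P$. By (III), $\gamma\pi$ is not admissible, so $\gamma\int f_{c,u}\,d\pi>f_{c,u}(o)$ for some $c,u$. For $u'>u$ we have $f_{c,u'}\ii{t<u'}\ge f_{c,u}$, and $f_{c,u'}(o)\to f_{c,u}(o)$ as $u'\downarrow u$. Hence $\sup_{k\in\mathcal K}\int k\,d\pi>1/\gamma$.

We use the following case of Fan's minimax theorem \cite{fan}. If a real function on the product of a compact Hausdorff convex set and a convex set is affine in each argument and lower semicontinuous in the first, then the minimum over the first argument and the supremum over the second can be interchanged. It gives
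\[
\sup_{k\in\mathcal K}\min_Bk=\min_{\pi\in\mathcal P}\sup_{k\in\mathcal K}\int k\,d\pi>1/\gamma.
\]
So $\gamma k\ge1$ on $B$ for some $k\in\mathcal K$. Dropping the factors $\ii{t<u}$ from $\gamma k$, we obtain a combination $f$ of test functions with $f\ge1$ on $B$ and $f(o)=\gamma$.

For a closed $B\subseteq\R\times[0,T]$ and $\eta>0$, apply this to the compact set $B\cap\{\psi(s)\le1/\eta\}$ (taking $f=0$ if it is empty). Then add $\eta f_{0,T}$, which exceeds $1$ on the rest of $B$. It remains to let $\eta\downarrow0$ and $\gamma\downarrow\Pi(B)$.
\end{proof}

The upper bounds in Theorem~\ref{th:2} come from a mixture of test functions along the curve $c_\theta$. Fix $\theta\in[T_0,T]$ and write $c=c_\theta$, $x=x_\theta$. Let $(a,b)$ solve on $[\theta,T]$ the linear system
\begin{equation}\label{eq:ab}
a'=(g'-1)a-e^x\lambda,\qquad b'=-\lambda,\qquad\text{where}\quad
\lambda:=\frac D{\psi(x)},\quad D:=(a-b)g'-a,
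\end{equation}
with the terminal values $b(T)=1/\psi(x(T))$ and $a(T)=e^{x(T)}b(T)$. Define
\[
\Lambda(du):=\lambda(u)\,du+b(T)\,\delta_T(du)\ \text{ on }[\theta,T],\qquad
f:=\int f_{c(u),u}\,\Lambda(du),\qquad d(\theta):=\min_{[\theta,T]}D.
\]

\begin{lemma}\label{lem:p}
The function $p(h,x)$ is continuous on $\{h\ge0,\ x\notin[0,h]\}$, and $p(h,x)=h/\psi(x)+O(h^2)$ as $h\downarrow0$, uniformly for $x$ in compact subsets of $\R\setminus\{0\}$. The function $d$ is continuous on $[T_0,T]$.
\end{lemma}

\begin{lemma}\label{lem:mix}
Suppose that $\theta=T$ or $d(\theta)\ge0$, so that $\Lambda\ge0$.
\begin{enumerate}[(i)]
\item On $[\theta,T]$ we have $a,b>0$, and $y:=\ln(a/b)$ satisfies
\begin{equation}\label{eq:y}
\vp y\ge\vp x\ge|g|,\qquad D/a=g'\cdot(1-e^{-y})-1.
\end{equation}
\item We have $f(g(t),t)=1$ for $t\in[\theta,T]$, and $f\ge1$ on $B_g\cap\{t\ge\theta\}$. If $|g|$ is convex and $D(\theta)\le0$, then $f\ge1$ on all of $B_g$.
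\item We have $f(o)=P_g(\theta)$. Consequently, if $f\ge1$ on $B_g$, then $\Pi(B_g)\le P_g(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:p}]
By \eqref{eq:two}, $p=p(h,x)$ solves
\begin{equation}\label{eq:p}
pe^x+(1-p)e^{-px/(1-p)}=e^h.
\end{equation}
The left side is smooth for $p<1$. Its derivative in $p$ is $e^{-px/(1-p)}\psi\big(x/(1-p)\big)>0$, which equals $\psi(x)$ at $p=0$. So the root is unique, and the claims about $p$ follow from the implicit function theorem. By continuous dependence in \eqref{eq:ode} and \eqref{eq:ab}, $D$ is jointly continuous in $(\theta,t)$ on the triangle $T_0\le\theta\le t\le T$. Hence $d$ is continuous.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
(i) Integrating \eqref{eq:ab}, we get
\begin{equation}\label{eq:abint}
a(t)=\int_{[t,T]}e^{g(t)-t+u-c(u)}\,\Lambda(du),\qquad b(t)=\Lambda([t,T]).
\end{equation}
Both are positive. By \eqref{eq:ode}, the derivative of $u-c(u)$ is $(e^x-1)/\psi(x)$, which has sign $\vp$. So the exponent in \eqref{eq:abint}, multiplied by $\vp$, is at least $\vp x(t)$. Since $a(t)/b(t)$ is an average of the integrand, $\vp y\ge\vp x$. The rest of \eqref{eq:y} follows from \eqref{eq:x} and the definition of $D$. Note that $\vp(a-b)>0$.

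\smallskip
(ii) For $t\in[\theta,T]$,
\[
f(g(t),t)=a(t)-\int_{[t,T]}\big(1+g(t)-c(u)\big)\Lambda(du).
\]
The derivative of this expression is $a'-g'b+(1+x)\lambda=D-\psi(x)\lambda=0$, and its value at $T$ is $b(T)\psi(x(T))=1$. So $f(g(t),t)=1$, and for $\vp r\ge0$
\[
f(g(t)+r,t)=1+a(t)(e^r-1)-b(t)r\ge1+(a(t)-b(t))r\ge1.
\]
Now let $|g|=\vp g$ be convex and $D(\theta)\le0$. Take $(s,t)\in B_g$ with $t<\theta$, and put $r:=s-g(\theta)$. By convexity, $\vp r\ge\vp g'(\theta)(t-\theta)$. Since $\Lambda$ is carried by $[\theta,T]$, we have, with $a$ and $b$ evaluated at $\theta$,
\[
f(s,t)=1+a\,(e^{r+\theta-t}-1)-br\ge1+(a-b)r-a\,(t-\theta)\ge1+D(\theta)(t-\theta)\ge1.
\]

\smallskip
(iii) Let $q(u):=(1-p_\theta)\exp\big(-\int_\theta^udt/\psi(x(t))\big)$. Let $\nu$ be the image, under $t\mapsto(g(t),t)$, of the measure $p_\theta\delta_\theta+q(t)\,dt/\psi(x(t))$ on $[\theta,T]$. For $\phi=1,\,s,\,e^{s-t}$ and $u\in[\theta,T]$,
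\begin{equation}\label{eq:cons}
\int\phi\,\ii{t\le u}\,d\nu+q(u)\,\phi(c(u),u)=\phi(o).
\end{equation}
Indeed, this holds at $u=\theta$ by \eqref{eq:ode} and \eqref{eq:p}. The derivative of the left side in $u$ is
\[
\frac q{\psi(x)}\Big(\phi(c+x,u)-\phi(c,u)-x\,\partial_s\phi(c,u)+\psi(x)\,\partial_t\phi(c,u)\Big),
\]
which vanishes for each of the three functions. On $\{t\le u\}$, the function $f_{c(u),u}$ is a linear combination of them, and it vanishes at $(c(u),u)$. So \eqref{eq:cons} gives $\int f_{c(u),u}\,d\nu=f_{c(u),u}(o)$. Integrating with respect to $\Lambda$ and using (ii), we get
\[
f(o)=\int f\,d\nu=\nu(H)=1-q(T)=P_g(\theta).
\]
If $f\ge1$ on $B_g$, then Tonelli's theorem gives $\nu'(B_g)\le\int f\,d\nu'\le f(o)$ for every admissible $\nu'$. It remains to apply Theorem~\ref{th:1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
(I) For $\theta=T$, use the single factor \eqref{eq:two}. For $\theta<T$, take $N$ so large that $h:=(T-\theta)/N<\min|g|$. Put $t_j:=\theta+jh$, $c_0:=c_\theta(\theta)$ and, for $j=1,\dots,N$,
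\[
\xi_j:=g(t_j)-c_{j-1},\qquad\pi_j:=p(h,\xi_j),\qquad c_j:=c_{j-1}-\frac{\pi_j\xi_j}{1-\pi_j}.
\]
By induction, $\vp c_j\le0$ and $\vp\xi_j\ge\min|g|$, so these quantities are well defined. Let $Y_0,\dots,Y_N$ be independent, with
\[
\P(Y_0=g(\theta))=p_\theta=1-\P(Y_0=c_0),\qquad
\P(Y_j=\xi_j)=\pi_j=1-\P(Y_j=c_j-c_{j-1}).
\]
By \eqref{eq:p}, the factors $e^{Y_0},\dots,e^{Y_N}$ have geometric means $1$ and arithmetic means $e^\theta,e^h,\dots,e^h$. At the first $j$ for which $Y_j$ takes its first listed value, the system is at $(g(t_j),t_j)\in B_g$. So $B_g$ is visited with probability at least
\begin{equation}\label{eq:prod}
1-(1-p_\theta)\prod_{j=1}^N(1-\pi_j).
\end{equation}

Let $\Delta_j:=|c_j-c_\theta(t_j)|$. By Lemma~\ref{lem:p} and \eqref{eq:ode}, there is a constant $C$ such that, for all large $N$, $\Delta_{j-1}\le1$ implies $\Delta_j\le(1+Ch)\Delta_{j-1}+Ch^2$. Since $\Delta_0=0$, induction gives $\max_j\Delta_j=O(h)$. Hence $\pi_j=h/\psi(x_\theta(t_j))+O(h^2)$ uniformly in $j$, and \eqref{eq:prod} tends to $P_g(\theta)$ as $N\to\infty$.

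\smallskip
(II) In view of (I), it suffices to find one $\theta$ with $\Pi(B_g)\le P_g(\theta)$. By Lemma~\ref{lem:mix}, we can take $\theta=T_0$ if $d(T_0)\ge0$, and $\theta=T$ if $d(T)\le0$.

In the remaining case, Lemma~\ref{lem:p} provides $\theta\in(T_0,T)$ with $d(\theta)=0$. For this $\theta$ we have $D\ge0$, so \eqref{eq:y} yields $g'>1$ on $[\theta,T]$ if $\vp=1$, and $g'<0$ there if $\vp=-1$. By \eqref{eq:ab},
\[
y'=g'-1+\frac\lambda b\,(1-e^{x-y}).
\]
Since $\lambda\ge0$ and $\vp y\ge\vp x$, it follows that $\vp y'>0$. Thus $\vp(1-e^{-y})$ is positive and increasing. The function $\vp g'$ is positive and, by convexity, nondecreasing. So $D/a$ is nondecreasing, by \eqref{eq:y}. Its minimum is $0$, whence $D(\theta)=0$. Lemma~\ref{lem:mix} now gives $\Pi(B_g)\le P_g(\theta)$.

\smallskip
(III) The hypothesis implies $\vp g'>0$. Let $\theta>T_0$, and suppose that $\theta=T$ or $d(\theta)\ge0$. Since $p_\theta>0$, we have $\vp c_\theta<0$, so that $\vp y\ge\vp x>\vp g$. Then, by \eqref{eq:y},
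\[
D/a>g'\cdot(1-e^{-g})-1\ge0\quad\text{on }[\theta,T],
\]
that is, $d(\theta)>0$. This shows that $d(T)>0$ and that $d$ has no zero in $(T_0,T]$. By continuity, $d(T_0)\ge0$. Now apply Lemma~\ref{lem:mix} and part (I), with $\theta=T_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
Put $T:=\ln\mu$, $c:=\ln z_{\mu,v}$ and $x:=\ln v-c$, so that $\beta_*=e^x/(e^x-1)$. Computing $\E\psi(\ln X-c)$ for the r.v.\ \eqref{eq:two}, we get
\begin{equation}\label{eq:fo}
f_{c,T}(o)=p_{\mu,v}\,\psi(x).
\end{equation}
For $t\le T$ and $r:=s-\ln v$,
\[
f_{c,T}(s,t)=e^xe^{r+T-t}-1-x-r\ge\psi(x)+(e^x-1)\big(r-\beta_*(t-T)\big).
\]
The last term is nonnegative on the target set, both for $v>\mu$ (when $x>0$) and for $v<1$ (when $x<0$). So the two inequalities follow from \eqref{eq:fo} and Theorem~\ref{th:1}(I).

The measure $\nu':=p_{\mu,v}\,\delta_{(\ln v,T)}$ is admissible, by Theorem~\ref{th:1}(I) applied to \eqref{eq:two}. Theorem~\ref{th:1}(II), with $t_j=\ln(\mu_1\cdots\mu_j)$, then gives the claim about equality.

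Finally, let $\kappa>1$ and $g(t):=\ln v+\kappa\beta_*(t-T)$. Then $d(T)=(\kappa-1)e^x/\psi(x)>0$. Choose $T_0<T$ so close to $T$ that \eqref{eq:side} holds and $d(T_0)>0$. For the mixture $f$ with $\theta=T_0$ we have $\lambda>0$, and hence
\[
p_{\mu,v}=\int f\,d\nu'=b(T)\int f_{c_\theta(T),T}\,d\nu'\le b(T)f_{c_\theta(T),T}(o)<f(o)=P_g(T_0)\le\Pi(B_g).
\]
So the bound fails for the exponent $\kappa\beta_*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $h_z(x):=\psi(\ln(x/z))$. We have $w<\ell<v$ and $h_z(v)-h_z(w)=(v-w)(1/z-1/\ell)$. For $z\in(w,v)$, Theorem~\ref{th:1}(I) with the test function $f_{\ln z,\ln\mu}$ bounds the probability in question by
\[
\frac{\mu/z-1+\ln z}{\min(h_z(v),h_z(w))}.
\]
Take $z=z_{\mu,v}$, $z=\ell$ and $z=z_{\mu,w}$ in the three respective cases. In view of \eqref{eq:fo}, this gives the stated upper bounds. In the first and third cases they are attained by r.v.'s of the form \eqref{eq:two}.

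In the second case, let $\pi$ be the signed measure on $\{w,\ell,v\}$ for which the integrals of $1$, $\ln x$ and $x$ are $1$, $0$ and $\mu$. It exists because three points of the graph of $\ln$ are not collinear. For $k\in\{v,w\}$, the function
\[
\phi_k(x):=(k-\ell)\ln x-(k-x)\ln\ell-(x-\ell)\ln k
\]
vanishes at $\ell$ and $k$, and $\int\phi_k\,d\pi=-F_{\mu,k}(\ell)$. The functions $\phi_v$ and $F_{\mu,v}$ are strictly concave, so $\phi_v(w)<0<F_{\mu,v}(\ell)$. The functions $\phi_w$ and $F_{\mu,w}$ are strictly convex, so $\phi_w(v)>0>F_{\mu,w}(\ell)$. Thus $\pi\{w\}>0$ and $\pi\{v\}>0$. Integrating $h_\ell$, we find
\[
\pi\{w,v\}=\frac{\mu/\ell-1+\ln\ell}{h_\ell(v)}.
\]
If this is at most $1$, then $\pi$ is a probability law attaining the bound. Otherwise, let $X$ take only the values $w$ and $v$, with $\E\ln X=0$. Then $\E X/\ell-1+\ln\ell=h_\ell(v)<\mu/\ell-1+\ln\ell$. So $\E X<\mu$, and the value $1$ is attained.
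\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:line}]
The case $\beta<1$ follows from Remark~\ref{rem:wedge}. Let $\beta\ge1$, $g(t):=\alpha+\beta t$, $T_0=0$ and $T=\infty$. Put
\[
L(x):=x+\beta\psi(x),\qquad U(x):=\exp\Big(-\int_x^\infty\frac{d\xi}{L(\xi)}\Big).
\]
By \eqref{eq:ode}, $x_\theta'=L(x_\theta)/\psi(x_\theta)$, and so $1-P_g(\theta)=(1-p_\theta)U(x)$, where $x:=g(\theta)/(1-p_\theta)$. In particular, $P_g(0)=Q(\alpha,\beta)$. By Theorem~\ref{th:2}(II) and Remark~\ref{rem:inf}, the formula for the supremum will follow from
\begin{equation}\label{eq:U}
U(\alpha)\le(1-p_\theta)U(x)\quad\text{for }\theta>0.
\end{equation}

Keep $x$ fixed and, for $p\in[0,1]$, put
\[
\vartheta(p):=\ln(1-p+pe^x)-px\ge0,\qquad\gamma(p):=(1-p)x,\qquad\chi(p):=\gamma(p)-\beta\vartheta(p).
\]
By \eqref{eq:p}, $\vartheta(p_\theta)=\theta$, so that $\chi(p_\theta)=\alpha>0$. The function $\chi$ is convex, with $\chi(0)=x$ and $\chi(1)=0$. Hence $\chi>0$ on $[0,p_\theta]$. Next, $(1-p)\vartheta'=e^{\gamma-\vartheta}-1-\gamma$. Since $\gamma-\vartheta\ge\chi$, on $[0,p_\theta]$ we obtain
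\[
-(1-p)\chi'=\chi+\beta\psi(\gamma-\vartheta)\ge L(\chi).
\]
This says that $U(\chi(p))/(1-p)$ is nonincreasing on $[0,p_\theta]$, which yields \eqref{eq:U}.

Finally, $L'(x)=1+L(x)+(\beta-1)x$, so $1/L\le L'/(L(1+L))$ on $(0,\infty)$. Integration gives $U(\alpha)\ge L(\alpha)/(1+L(\alpha))$, which is the inequality in \eqref{eq:Q}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:left}]
By Theorem~\ref{th:2}(II) and Remark~\ref{rem:inf}, the quantity in question is $\sup_\theta P_g(\theta)$, with $T=\infty$. Let $\eta:=\psi(g(0))/|g(0)|$. For $x\le g(0)$ we have $\eta|x|\le\psi(x)\le|x|$.

Suppose that $I:=\int_0^\infty dt/|g(t)|<\infty$. Then \eqref{eq:x} gives $1-P_g(\theta)\ge(1-p_\theta)e^{-I/\eta}$. Also, $|g(\theta)|/\theta\to\infty$, by the monotonicity of $|g|$. At $p=1/2$ and $x=g(\theta)$, the left side of \eqref{eq:p} is at least $e^{|g(\theta)|}/2$, which exceeds $e^\theta$ for large $\theta$. So $p_\theta<1/2$ for large $\theta$. By continuity, $\sup_\theta p_\theta<1$, and hence $\sup_\theta P_g(\theta)<1$.

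Suppose now that $I=\infty$, and take $\theta=0$. By \eqref{eq:ode}, $0\le c'\le1/\eta$, so that $\psi(x_0(t))\le|g(t)|+t/\eta$. The function $|g|$ is either constant or bounded below by a positive multiple of $t$. In both cases $\int_0^\infty dt/(|g(t)|+t/\eta)=\infty$, and so $P_g(0)=1$.
\end{proof}

\end{document}
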